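# A Trade-off between Rule Size and Proof Size for Intuitionistic Euler-Venn Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far additional diagram rules can shorten proofs in Linker's sequent calculus for intuitionistic Euler-Venn diagrams. Call an Euler-Venn diagram *mixed* if it has a missing zone. We add cut and, as axioms, all valid sequents with at most $k$ operators and mixed diagrams in total. A unitary diagram has constant cost, however many zones it has. For $1\le k\le n$, operator-free sequents with $n$ mixed diagrams then have worst-case proof size $2^{n-k}$, up to factors polynomial in the number of diagrams and contours. This lower bound uses counting. We also give explicit sequents of $O(m^3)$ diagrams, each with at most three contours, that need size $2^{\Omega(m^{1/4})-2k}$. If new contours may be defined as names of diagrams, then $k=1$ and cubic size in the same measure suffice for every valid sequent.

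**Keywords:** intuitionistic logic · Euler-Venn diagrams · proof complexity

## 1 Introduction

Much of the appeal of Euler-Venn diagrams lies in their ability to collect many facts in one picture. Classically, any two diagrams can be merged into one, so drawing a conclusion from $n$ diagrams takes $n-1$ merges and a comparison. Linker [15] gave the diagrams an intuitionistic reading, together with a sound and complete sequent calculus $\mathsf{EDim}$. This calculus works by taking diagrams apart. Linker notes that admissible rules can reduce the size of proofs, and he closes by proposing a study of rules that add, remove and copy contours. We ask how much such rules could save.

Consider the diagram with contours $x$ and $y$ in which only the two zones inside $x$ are visible, and both are shaded. It denotes $x\to(y\lor\lnot y)$. We call it a *switch*: once $x$ is known, $y$ must be decided. A family of $n$ switches can decide any of $2^n$ sets of contours, whereas the shading of one diagram decides all of its contours at once. We will see that rules of bounded size cannot overcome this mismatch.

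To treat all such rules together, we define calculi $\mathsf{EDim}_k$. They have cut, may reuse sequents, and have as axioms all valid sequents with at most $k$ operators and mixed diagrams in total. An axiom may contain any number of Venn diagrams and pure Euler diagrams. We count diagrams and do not charge for their contours or zones. Writing $N$ for the number of unitary diagrams and contours in a sequent, we prove the following.

- Some valid sequent of $n$ switches and three pure Euler diagrams needs size $\Omega(2^{n-k}/n^{5/2})$ in $\mathsf{EDim}_k$, for all $k\le n$ (Theorem 2). Proofs thus remain exponential even if one step may inspect 99% of the switches.
- An explicit sequent of $O(m^3)$ unitary diagrams, each with at most three contours, needs size $2^{\Omega(m^{1/4})-2k}$ (Theorem 3).
- For $1\le k\le n$, every valid operator-free sequent with $n$ mixed diagrams has a proof of size $O(N^4\,2^{n-k})$ (Theorem 4). So the exponent $n-k$ is exact.
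- If diagrams may be named by new contours, every valid sequent has a proof of size $O(N^3)$, already for $k=1$ (Theorem 5).

*Related Work.* Rules that combine diagrams are standard in classical systems such as spider diagrams [7]. Burton et al. [4] studied the limits of the associated strategy for proving completeness. We know of no earlier bounds on proof size for intuitionistic Euler-Venn diagrams.

For sentential intuitionistic logic, Buss and Pudlák [5] connected proof size with interpolation. Hrubeš [8,9] proved exponential lower bounds on the number of lines by extracting monotone circuits from proofs. His results were extended by Jeřábek [12,13], Jalali [11] and Akbar Tabatabai [1]. Our hard sequents are modelled on those of Hrubeš, and we follow Jeřábek in combining Kleene's slash with a closure computed from the proof. However, these bounds concern calculi with finitely many rule schemes. They do not carry over to our setting, where Hrubeš's tautologies have polynomial-size proofs even for $k=0$ (Lemma 2). The new ingredients are the switches and a treatment of arbitrary valid axioms (Lemma 4).

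Semantic inferences have been studied classically by Krajíček [14] and, for tree-like proofs with lines of bounded size, by de Rezende et al. [17]. Our calculi restrict neither the shape of a proof nor the Boolean functions drawn in it. In spirit they are close to the systems for quantified Boolean formulas in which propositional reasoning is free [3]. Our upper bounds adapt the model construction behind Visser's rules [10] and Pratt's elimination procedure [16].

*Structure of the paper.* Section 2 recalls the diagrams, and Sect. 3 defines the calculi. In Sect. 4 we turn proofs into Horn programs. This yields the lower bounds of Sect. 5. The upper bounds follow in Sect. 6, and Sect. 7 concludes.

## 2 Euler-Venn Diagrams

We use the diagrams of [15]. Contours are propositional variables. We identify a *zone* over a finite set $L$ of contours with the set $z\subseteq L$ of contours that contain it.

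**Definition 1 (Diagrams).** There are three kinds of *unitary* diagrams.

- A *pure Euler diagram* $e=(L,Z)$ has visible zones $Z\subseteq 2^L$. The other zones are *missing*. It denotes $\bigwedge_{z\notin Z}\bigl(\bigwedge z\to\bigvee(L\setminus z)\bigr)$.
- A *Venn diagram* $v=(L,2^L,Z^*)$ has shaded zones $Z^*\subseteq 2^L$. It denotes $\bigvee_{z\in Z^*}\bigl(\bigwedge z\land\bigwedge_{c\in L\setminus z}\lnot c\bigr)$.
- A *mixed diagram* is an Euler-Venn diagram $d=(L,Z,Z^*)$ with $Z^*\subseteq Z\subsetneq 2^L$. It denotes $\mathsf{Euler}(d)\to\mathsf{Venn}(d)$, where $\mathsf{Euler}(d)=(L,Z)$ and $\mathsf{Venn}(d)=(L,2^L,Z^*)$.

Diagrams of the first two kinds are *pure*. *Compound* diagrams are built from unitary ones with the operators $\land$, $\lor$ and $\to$.

We write $c$ and $\bar c$ for the *literals*, the one-contour Venn diagrams denoting $c$ and $\lnot c$. The Venn diagrams without contours are $\bot$ and $\top$. An *implication with parts $D,E$* is either the diagram $D\to E$ or a mixed diagram $d$ with $D=\mathsf{Euler}(d)$ and $E=\mathsf{Venn}(d)$. In both cases the parts count as subdiagrams.

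A *model* is a finite partial order of worlds $w$, labelled with sets $\lambda(w)$ of contours that grow along the order. Forcing is defined as usual. A world *refutes* a sequent $\Gamma\Rightarrow\Delta$ if it forces all of $\Gamma$ and nothing in $\Delta$. The sequent is *valid* if no world refutes it. By Kripke completeness and the finite model property [6], this agrees with validity in Heyting algebras, as used in [15].

A set $A$ of contours *satisfies* $D$ if the one-world model with label $A$ forces $D$. We put $S(w)=\{\lambda(u)\mid u\ge w\}$.

**Lemma 1 (Forcing of Pure Diagrams).**

1. A world $w$ forces $(L,Z)$ if, and only if, $A\cap L\in Z$ for all $A\in S(w)$.
2. A world $w$ forces $(L,2^L,Z^*)$ if, and only if, $A\cap L$ is the same shaded zone for all $A\in S(w)$.
3. If $Z\subseteq 2^L$ is closed under supersets, then $(L,Z)\to(L,Z')$ is equivalent to $(L,(2^L\setminus Z)\cup Z')$.

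*Proof.* The conjunct for a missing zone $z$ says that no $A\in S(w)$ has $A\cap L=z$. The disjunct for a shaded zone $z$ says that all of them do. This gives 1 and 2.

In 3, a world $u$ forces $(L,Z)$ exactly if $\lambda(u)\cap L\in Z$, and this property persists. So both diagrams say that every later world with its zone in $Z$ has its zone in $Z'$. ∎

## 3 Sequent Calculus

We sort the rules of $\mathsf{EDim}$ into three groups.

*Group 1* contains the axioms $c,\Gamma\Rightarrow\Delta,c$ and $\bot,\Gamma\Rightarrow\Delta$, and the usual multi-succedent rules for $\land$ and $\lor$. It also contains the left rules for an implication $F$ with parts $D,E$, which infer $F,\Gamma\Rightarrow\Delta$ from $F,\Gamma\Rightarrow D$ and $E,\Gamma\Rightarrow\Delta$.

*Group 2* is shown in Table 1. With each inference we associate *side sequents*. They consist of pure diagrams, and the conditions of the rules in [15] make them valid.

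**Table 1.** Rules for pure diagrams. The indices $i$ and $j$ take all their values.

| Premisses | Conclusion | Side sequents |
|---|---|---|
| none | $\Gamma\Rightarrow\Delta,\top$ | $\Rightarrow\top$ |
| $d_1,\Gamma\Rightarrow\Delta$ and $d_2,\Gamma\Rightarrow\Delta$ | $d,\Gamma\Rightarrow\Delta$ | $d\Rightarrow d_1,d_2$ |
| $\Gamma\Rightarrow\Delta,d_1,d_2$ | $\Gamma\Rightarrow\Delta,d$ | $d_i\Rightarrow d$ |
| $d_1,\dots,d_r,\Gamma\Rightarrow\Delta$ | $d,\Gamma\Rightarrow\Delta$ | $d\Rightarrow d_i$ |
| $\Gamma\Rightarrow\Delta,d_i$ | $\Gamma\Rightarrow\Delta,d$ | $d_1,\dots,d_r\Rightarrow d$ |
| $d,\Gamma\Rightarrow a_i$ and $b_j,\Gamma\Rightarrow\Delta$ | $d,\Gamma\Rightarrow\Delta$ | $d,a_1,\dots,a_r\Rightarrow b_1,\dots,b_t$ |

Rows 2 and 3 separate shaded zones. Rows 4 and 5 cover the decomposition of a shaded zone, reduction, and the separation of missing zones. In row 6, $d$ denotes $\bigwedge a_i\to\bigvee b_j$, and is a negative literal or a pure Euler diagram with one missing zone.

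*Group 3* contains the rules
$$\frac{D,\Gamma\Rightarrow E}{\Gamma\Rightarrow\Delta,F}\qquad\qquad\frac{a_1,\dots,a_r,\Gamma\Rightarrow b_1,\dots,b_t}{\Gamma\Rightarrow\Delta,d}$$
where $F$ is an implication with parts $D,E$, and $d$ is as in row 6.

The rules for mixed diagrams may also be applied to a Venn diagram $d$, read as an Euler-Venn diagram without missing zones. We put these instances in Group 2. The left rule then has its conclusion as a premiss, and the right rule gets the side sequent $\Rightarrow\mathsf{Euler}(d)$.

**Definition 2 (Rank and Length).** The *rank* of a sequent is the number of occurrences of operators and mixed diagrams in it. Its *length* is the number of occurrences of unitary diagrams plus the number of distinct contours. It is *operator-free* if all its members are unitary.

**Definition 3 (Extended Calculus).** The calculus $\mathsf{EDim}_k$ consists of $\mathsf{EDim}$, cut, a structural rule performing any number of weakenings and contractions, and all valid sequents of rank at most $k$ as axioms.

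A *proof* is a sequence of sequents, each inferred from earlier ones. Its *size* is the number of distinct subdiagrams in it plus, for each inference or axiom, the number of members of its conclusion and premisses.

For a tree-like proof, the size is at most a constant times the number of unitary diagrams drawn. Proofs may use contours that do not occur in the end sequent.

Any sound rule that produces a unitary diagram from at most $k-1$ others amounts to an axiom of $\mathsf{EDim}_k$ and cuts. In particular, $\mathsf{EDim}_3$ covers every sound way to add or erase syntax in a unitary diagram, to copy contours from one to another, or to combine two into one. Even $\mathsf{EDim}_0$ is strong, as the next lemma shows.

**Lemma 2.** Let $\alpha,\beta,\gamma$ be conjunctions of disjunctions of literals. If $\gamma\Rightarrow\alpha\to\bot,\ \beta\to\bot$ is valid, then it has an $\mathsf{EDim}_0$ proof of size polynomial in its length.

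*Proof.* For $\varphi\in\{\alpha,\beta,\gamma\}$, define two pure Euler diagrams over all contours of the sequent. The visible zones of $e_\varphi$ are those satisfying $\varphi$. The visible zones of $f_\varphi$ are those with no superset satisfying $\varphi$.

Each literal implies the pure Euler diagram of the zones satisfying any clause that contains it. The diagrams of the clauses of $\varphi$ together imply $e_\varphi$. These are axioms, so $\varphi\Rightarrow e_\varphi$ has a polynomial-size proof. The axiom $f_\varphi,e_\varphi\Rightarrow\bot$ then gives $f_\varphi\Rightarrow\varphi\to\bot$.

Finally, $e_\gamma\Rightarrow f_\alpha,f_\beta$ is an axiom. Otherwise some zone satisfying $\gamma$ would have a superset satisfying $\alpha$ and a superset satisfying $\beta$, and these would form a three-world countermodel to the given sequent. Cuts finish the proof. ∎

With their components in clausal form, the hard intuitionistic tautologies of Hrubeš [9] have this shape. Hence we need different sequents.

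## 4 Interpolation

The $i$-th *switch* is the mixed diagram
$$\delta_i=(\{x_i,y_i\},Z,Z),\qquad Z=\{\{x_i\},\{x_i,y_i\}\}.$$
Its Euler part is equivalent to $x_i$, and its Venn part to $x_i\land(y_i\lor\lnot y_i)$. Every set of contours satisfies $\delta_i$. We write $[n]=\{1,\dots,n\}$.

**Definition 4 (Switch Sequent).** A *switch sequent* has the form
$$\delta_1,\dots,\delta_n,\Gamma\Rightarrow\Delta,e_0,$$
where $e_0$ and all members of $\Gamma$ and $\Delta$ are pure Euler diagrams. It comes with a finite set $X$ of contours that satisfies $\Gamma$ and contains every $x_i$ and no $y_i$. A set $I\subseteq[n]$ is

- *positive* if some $A\subseteq X$ with $\{i\mid x_i\in A\}\subseteq I$ satisfies all of $\Gamma$ and nothing in $\Delta$;
- *negative* if some $B\supseteq X$ with $y_i\notin B$ for all $i\in I$ satisfies all of $\Gamma$ but not $e_0$.

**Definition 5 (Horn Program).** A *Horn program* is a finite set of clauses $K\rhd H$, where $K$ and $H$ are finite sets of atoms. It has input atoms $1,\dots,n$ and one output atom. Its *length* is the sum of $|K|+|H|+1$ over its clauses. A set $T$ is *closed* under $K\rhd H$ if $K\subseteq T$ implies $H\subseteq T$. The program *accepts* $I\subseteq[n]$ if the least closed superset of $I$ contains the output atom.

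We will turn a proof into a program that separates positive from negative sets. The idea is to use only models in which the root has a label inside $X$, while all other worlds have labels containing $X$. A pure diagram may depend on the label of the root in an arbitrary way, but our clauses will not need to know this label.

Fix a proof $\pi$ of a switch sequent, and let $V$ consist of $X$ and all contours in $\pi$. A *leaf* is a set $B$ with $X\subseteq B\subseteq V$. We use two kinds of atoms.

- For each subdiagram $D$ in $\pi$ there is an atom $p_D$. A leaf satisfies it if the leaf satisfies $D$.
- For each Venn subdiagram $v$ in $\pi$, with contours $L$, there is also an atom $o_v$. A leaf $B$ satisfies it if $B\cap L=X\cap L$.

A clause $K\rhd H$ is *correct* if every leaf that satisfies all of $K$ satisfies all of $H$.

**Definition 6 (Slash).** Let $A\subseteq X$, and let $T$ be a set of these atoms. We define when a subdiagram is *slashed* by $(A,T)$.

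- A pure Euler diagram $e$ is slashed if $p_e\in T$ and $A$ satisfies $e$.
- A Venn diagram $v=(L,2^L,Z^*)$ is slashed if $o_v\in T$ and $A\cap L=X\cap L\in Z^*$.
- $D\land E$ is slashed if both parts are, and $D\lor E$ if at least one part is.
- An implication $F$ with parts $D,E$ is slashed if $p_F\in T$ and, in addition, $D$ is not slashed or $E$ is slashed.

The pair $(A,T)$ *respects* a sequent unless it slashes the whole antecedent and nothing in the succedent.

For suitable $T$, the slash is ordinary forcing.

**Lemma 3 (Forks).** Let $\mathcal B$ be a set of leaves with $X\in\mathcal B$, and let $T$ be the set of atoms satisfied by all of them. Consider the model with a root labelled $A\subseteq X$ and, above it, one maximal world for each $B\in\mathcal B$. The root forces a subdiagram $D$ of $\pi$ if, and only if, $(A,T)$ slashes $D$.

*Proof.* We use induction on $D$. For pure diagrams apply Lemma 1. In the Venn case, the common zone must be $X\cap L$, since $X\in\mathcal B$. The cases $\land$ and $\lor$ are immediate. The root forces an implication exactly if every maximal world does and the root, if it forces the first part, also forces the second. ∎

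The sets $T$ computed by our program will usually not come from a model. The main step is to show that $2^k$ clauses make $T$ behave like such a set within any one axiom.

**Lemma 4 (Axioms).** Let $\sigma$ be a valid sequent of rank at most $k$ whose members are subdiagrams in $\pi$. There are at most $2^k$ correct clauses, over the atoms of subdiagrams of $\sigma$, with the following property. If $T$ is closed under them and $X$ satisfies all of $T$, then $(A,T)$ respects $\sigma$ for every $A\subseteq X$.

*Proof.* A *marking* gives signs to some occurrences of subdiagrams in $\sigma$. Members of the antecedent get $+$, and members of the succedent get $-$. Signs are passed down as follows.

- At $+(D\land E)$ and $-(D\lor E)$, pass the sign to both parts.
- At $-(D\land E)$ and $+(D\lor E)$, choose one part and pass the sign to it.
- At an implication with parts $D,E$ and sign $+$, choose either $-D$ or $+E$.
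- At an implication with parts $D,E$ and sign $-$, either *stop*, or mark both $+D$ and $-E$.

At most $k$ occurrences are not pure, and each offers at most two options. So there are at most $2^k$ markings.

For each marking, let $K$ contain $p_D$ for all pure Euler diagrams and implications $D$ marked $+$, and $o_v$ for all Venn diagrams $v$ marked $+$. Let $H$ consist of those atoms of subdiagrams of $\sigma$ that hold at every leaf satisfying $K$. We take the clauses $K\rhd H$. They are correct by definition, and do not depend on $A$.

Suppose that $T$ is as stated, but $(A,T)$ does not respect $\sigma$. Call a marking *faithful* for a pair if that pair slashes every occurrence marked $+$ and none marked $-$. Working downwards with Def. 6, we can choose a marking that is faithful for $(A,T)$ and stops at an implication $F$ only if $p_F\notin T$. Its clause has $K\subseteq T$, and hence $H\subseteq T$.

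Let $\mathcal B$ be the set of leaves satisfying $K$. It contains $X$, because $K\subseteq T$. Let $T'$ be the set of atoms satisfied by all of $\mathcal B$. Then
$$K\subseteq T',\qquad\text{and every atom of a subdiagram of $\sigma$ that lies in $T'$ lies in $T$.}\tag{1}$$
Working upwards, we check that the marking is also faithful for $(A,T')$.

A pure diagram is slashed when one particular atom is present and a condition on $A$ and $X$ holds. If its sign is $+$, the condition holds and the atom is in $K\subseteq T'$. If its sign is $-$, the condition fails or the atom is outside $T$, and in the latter case it is outside $T'$ by (1). Likewise, an implication at which we stopped has its atom outside $T'$, and an implication marked $+$ has its atom in $T'$. With these facts, each remaining case follows from the signs of the marked parts.

Thus $(A,T')$ does not respect $\sigma$. By Lemma 3, some world refutes $\sigma$, a contradiction. ∎

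**Theorem 1 (Interpolation).** If a switch sequent has an $\mathsf{EDim}_k$ proof of size $s$, then some Horn program of length $O((k+1)2^ks)$ accepts all positive sets and no negative set. The implied constant is absolute.

*Proof.* The output atom is $p_{e_0}$. The program has the following clauses, as far as the diagrams concerned are subdiagrams in $\pi$. We omit set braces.

- (a) The clauses of Lemma 4 for each additional axiom and each side sequent of $\pi$.
- (b) $p_D,p_E\rhd p_{D\land E}$, as well as $p_D\rhd p_{D\lor E}$ and $p_E\rhd p_{D\lor E}$. Also $o_v\rhd p_v$ whenever $X$ satisfies $v$.
- (c) $\{p_G\mid G\in\Pi\}\rhd p_F$ for each Group 3 inference with conclusion $\Pi\Rightarrow\Lambda,F$ and principal diagram $F$.
- (d) $\emptyset\rhd o_c$ for positive literals with $c\in X$, and $p_{\bar c}\rhd o_{\bar c}$ for negative literals.
- (e) $\emptyset\rhd p_G$ for each $G$ in the antecedent of the end sequent, and $i\rhd o_{\mathsf{Venn}(\delta_i)}$ for $i\in[n]$.

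A sequent of rank at most $k$ with $t$ members has at most $t+2k$ subdiagrams. The axioms and side sequents have $O(s)$ members altogether. So (a) has length $O((k+1)2^ks)$, and the rest has length $O(s)$.

The clauses (a)–(d) are correct. For (c), this holds because $\Pi\Rightarrow F$ is valid. For (d), it holds because every leaf contains $X$.

Given $I$, let $T$ be the least closed superset of $I$, with the input atoms removed. Suppose a leaf satisfies $\Gamma$ and contains no $y_i$ with $i\in I$. Then it satisfies every atom produced by (e), and by correctness all of $T$. This has two consequences. First, $X$ satisfies all of $T$. Second, if $I$ is negative with witness $B$, then $B\cap V$ satisfies all of $T$. In that case $p_{e_0}\notin T$, and $I$ is rejected.

Now let $I$ be positive with witness $A$, and consider the slash of $(A,T)$. By (b) and induction, $p_D\in T$ whenever $D$ is slashed. By (d), a positive literal $c$ is slashed exactly if $c\in A$. We show by induction along $\pi$ that every sequent is respected.

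For cut, the structural rule and Group 1, this follows directly from Def. 6. The additional axioms and the side sequents are respected by Lemma 4. Inspection of Table 1 then settles Group 2.

Consider a Group 3 inference with conclusion $\Pi\Rightarrow\Lambda,F$, and suppose that all of $\Pi$ is slashed. Then $p_F\in T$ by (c). There are three cases.

- If $F$ is an implication, the premiss supplies the other condition of Def. 6.
- If $F$ is a pure Euler diagram, the premiss shows that $A$ omits some $a_i$ or contains some $b_j$. So $A$ satisfies $F$.
- If $F=\bar c$, then $c\notin X$, since $X$ satisfies $p_F$. Hence $A\cap\{c\}=X\cap\{c\}=\emptyset$, which is the shaded zone. Moreover, $o_F\in T$ by (d).

In each case $F$ is slashed, which completes the induction.

In the end sequent, all of $\Gamma$ is slashed and nothing in $\Delta$ is. Each switch is slashed too. Indeed, $p_{\delta_i}\in T$, and if $\mathsf{Euler}(\delta_i)$ is slashed, then $x_i\in A$. In that case $i\in I$, so $o_{\mathsf{Venn}(\delta_i)}\in T$, and both $A$ and $X$ meet $\{x_i,y_i\}$ in the shaded zone $\{x_i\}$.

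As the end sequent is respected, $e_0$ is slashed. So $p_{e_0}\in T$, and $I$ is accepted. ∎

## 5 Lower Bounds

We first encode an arbitrary monotone Boolean function. Let $\mathcal F\subseteq 2^{[n]}$ be non-empty and closed under supersets. Put $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$, and define
$$\begin{aligned}
e_x&=\bigl(X,\ \{\{x_i\mid i\in I\}\mid I\in\mathcal F\}\bigr),\\
e_y&=\bigl(Y,\ 2^Y\setminus\{\emptyset\}\bigr),\\
e_0&=\bigl(Y,\ \{\{y_i\mid i\notin I\}\mid I\in\mathcal F\}\bigr).
\end{aligned}$$
Let $\sigma_{\mathcal F}$ be $\delta_1,\dots,\delta_n,e_x\Rightarrow e_y,e_0$. Since $[n]\in\mathcal F$, this is a switch sequent. It has rank $n$ and length $3n+3$.

**Lemma 5.** The sequent $\sigma_{\mathcal F}$ is valid. All $I\in\mathcal F$ are positive, and all $I\notin\mathcal F$ are negative.

*Proof.* Suppose that $w$ forces the antecedent but not $e_y$. Then $\lambda(w)$ contains no $y_i$, and $I=\{i\mid x_i\in\lambda(w)\}$ is in $\mathcal F$. By the switches, $w$ forces $\lnot y_i$ for all $i\in I$. Hence, for each $u\ge w$, the set $\{i\mid y_i\notin\lambda(u)\}$ contains $I$ and so belongs to $\mathcal F$. Thus $w$ forces $e_0$.

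For the other claims, take $A=\{x_i\mid i\in I\}$ and $B=X\cup\{y_i\mid i\notin I\}$, respectively. ∎

**Theorem 2 (Lower Bound).** For each $n\ge1$ there is a family $\mathcal F$ such that, for all $k\ge0$, every $\mathsf{EDim}_k$ proof of $\sigma_{\mathcal F}$ has size
$$\Omega\!\left(\frac{2^{n-k}}{(k+1)\,n^{3/2}}\right).$$

*Proof.* Let $b=\binom{n}{\lfloor n/2\rfloor}=\Omega(2^n/\sqrt n)$. There are at least $2^b$ families $\mathcal F$: take all sets with more than $\lfloor n/2\rfloor$ elements, and any selection of those with exactly that many.

Up to renaming its auxiliary atoms, a program of length at most $\ell$ is a word of at most $2\ell$ letters over $n+\ell+1$ atoms and two separators. For $\ell\le2^n$, there are at most $(n+\ell+4)^{2\ell}\le 2^{2\ell(n+2)}$ such words. So for some $\mathcal F$, every program that accepts exactly $\mathcal F$ has length at least $b/(2n+4)$. Now apply Theorem 1 and Lemma 5. ∎

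The diagrams $e_x$, $e_y$ and $e_0$ may have exponentially many zones. We next give a sequent that is small even when all zones are counted. We use the following result of Alon and Boppana [2]. Let $\kappa=\lfloor\sqrt m\rfloor$. Every monotone circuit on the edge variables of $m$-vertex graphs that accepts all graphs with a $(\kappa+1)$-clique and rejects all $\kappa$-colourable graphs has size $2^{\Omega(m^{1/4})}$.

We read a clause $\bigwedge a_i\to\bigvee b_j$ in distinct contours as the pure Euler diagram on those contours with the corresponding single missing zone.

**Definition 7 (Clique Sequent).** The sequent $\sigma_m$ has one switch, with contours $x_{ab}$ and $y_{ab}$, for each unordered pair of distinct vertices $a,b\in[m]$. Its part $\Gamma$ consists of the clauses
$$r'_{i1},\qquad r'_{ia}\to r_{ia}\lor r'_{i,a+1},\qquad r_{ia}\land r_{ja}\to h,\qquad r_{ia}\land r_{jb}\to x_{ab},\tag{2}$$
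$$g\to c'_{a1},\qquad c'_{al}\to c_{al}\lor c'_{a,l+1},\qquad c_{al}\land c_{bl}\to y_{ab}.\tag{3}$$
Here $i\ne j$ range over $[\kappa+1]$, $a\neq b$ over $[m]$, and $l$ over $[\kappa]$. The disjuncts $r'_{i,m+1}$ and $c'_{a,\kappa+1}$ are omitted. The part $\Delta$ consists of the unit clauses $h$ and $y_{ab}$, and $e_0$ is the clause $g\to\bot$. The set $X$ consists of the contours in (2).

Each clause in (2) has a conclusion in $X$, and each clause in (3) has a hypothesis outside $X$. So $X$ satisfies $\Gamma$, and $\sigma_m$ is a switch sequent. It is operator-free and has $O(m^3)$ members, each with at most three contours.

**Theorem 3 (Explicit Lower Bound).** The sequent $\sigma_m$ is valid. There is an $\varepsilon>0$ such that, for all large $m$ and all $k\ge 0$, each of its $\mathsf{EDim}_k$ proofs has size at least $2^{\varepsilon m^{1/4}-2k}$.

*Proof.* Let $w$ force the antecedent and nothing in $\Delta$. By (2), for each $i\in[\kappa+1]$ there is a vertex $a_i$ with $r_{ia_i}\in\lambda(w)$. These vertices are distinct, as $h\notin\lambda(w)$. So $w$ forces each $x_{a_ia_j}$ and, by the switches, each $\lnot y_{a_ia_j}$.

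Suppose that $g\in\lambda(u)$ for some $u\ge w$. By (3), every vertex $a$ has a colour $l\in[\kappa]$ with $c_{al}\in\lambda(u)$. Two of the $a_i$ share a colour, so some $y_{a_ia_j}$ lies in $\lambda(u)$. This is impossible. Hence $w$ forces $e_0$, and $\sigma_m$ is valid.

A graph $I$ with a clique $a_1,\dots,a_{\kappa+1}$ is positive, with witness
$$A=\{x_{ab}\mid ab\in I\}\cup\{r_{ia_i}\mid i\in[\kappa+1]\}\cup\{r'_{ia}\mid a\le a_i\}.$$
A graph $I$ with a proper colouring $\chi\colon[m]\to[\kappa]$ is negative, with witness
$$B=X\cup\{g\}\cup\{c_{a\chi(a)}\mid a\in[m]\}\cup\{c'_{al}\mid l\le\chi(a)\}\cup\{y_{ab}\mid\chi(a)=\chi(b)\}.$$

A Horn program of length $\ell$ reaches its closure in at most $\ell$ rounds, and each round is computed by $O(\ell)$ monotone gates. By Theorem 1, a proof of size $s$ therefore gives a separating monotone circuit of size $O\bigl(((k+1)2^ks)^2\bigr)$. The claim follows from the bound of Alon and Boppana and from $k+1\le2^k$. ∎

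*Remark 1.* Some of these diagrams lack the zone outside all contours, as the syntax of [15] permits. Theorem 3 does not depend on this. Replace the one-contour clauses by literals, and add a new positive literal $q$ to the antecedent. Replace each switch $\delta$ by the diagram $\delta'$ in which $q$ lies inside $x_{ab}$, the contour $y_{ab}$ crosses both, and all visible zones are shaded. Given $q$, the diagrams $\delta$ and $\delta'$ are equivalent. So cuts with axioms of rank at most 2 turn a proof of the new sequent into a proof of $\sigma_m$ with the unit clause $q$ added to $\Gamma$. The argument above applies to the latter once $q$ is added to $X$ and $A$.

## 6 Upper Bounds

We now show that the exponent in Theorem 2 cannot be increased for operator-free sequents, and that a rule for naming diagrams removes the lower bound.

In each construction we fix a finite set $V$ of contours and restrict labels to $V$. We identify $P\subseteq2^V$ with the pure Euler diagram $(V,P)$, and write $\overline P=2^V\setminus P$. If $M\subseteq 2^V$ is closed under supersets, then
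$$\frac{\Pi,M\Rightarrow P}{\Pi\Rightarrow\overline M\cup P}\tag{4}$$
takes a constant number of steps in $\mathsf{EDim}_1$. We introduce $M\to P$ on the right and cut with the axiom $M\to P\Rightarrow\overline M\cup P$ given by Lemma 1.

*Operator-free sequents.* The next lemma allows us to exchange the worlds above a root for others with the same labels.

**Lemma 6 (Grafting).** Let $\Theta$ consist of unitary diagrams and $\Xi$ of mixed diagrams. Suppose that $w$ forces $\Theta$, and forces $\mathsf{Euler}(d)$ for no $d\in\Xi$. Let $U$ be a finite set of worlds, from any models, that force $\Theta,\Xi$ and satisfy
$$S(w)\setminus\{\lambda(w)\}\ \subseteq\ \{\lambda(u)\mid u\in U\}\ \subseteq\ S(w).$$
Place a new root $w'$ with label $\lambda(w)$ below disjoint copies of the submodels generated by the worlds in $U$. Then $w'$ forces $\Theta,\Xi$, and every pure diagram forced by $w'$ is forced by $w$.

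*Proof.* We have $S(w)\subseteq S(w')$, so the last claim follows from Lemma 1. In particular, $w'$ does not force $\mathsf{Euler}(d)$ for $d\in\Xi$. All other worlds of the new model force $d$, and therefore $w'$ does too.

A pure Euler diagram in $\Theta$ is satisfied by every label in the new model, so $w'$ forces it.

Next, suppose that a Venn diagram is forced by $w$ and by all of $U$. The labels of $U$ belong to $S(w)$, so they lie in the same shaded zone as $\lambda(w)$. The same then holds for all labels above them, and $w'$ forces the diagram. This covers the Venn diagrams in $\Theta$.

Finally, let $d\in\Theta$ be mixed. If $w'$ forces $\mathsf{Euler}(d)$, then so do $w$ and all of $U$. They then force $\mathsf{Venn}(d)$, and by the previous paragraph so does $w'$. Since all other worlds force $d$, so does $w'$. ∎

**Theorem 4 (Upper Bound).** Let $k\ge1$. A valid operator-free sequent of length $N$ with $n$ mixed diagrams in its antecedent has an $\mathsf{EDim}_k$ proof of size $O(N^4\,2^{\max(n-k,0)})$.

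*Proof.* Let $\Gamma\Rightarrow\Delta$ be the sequent and $V$ its set of contours. We use its validity only at the very end. Put $r=\max(n-k,0)$ and write $\Gamma=\Theta,d_1,\dots,d_r$, where the $d_i$ are mixed and $\Theta$ contains at most $k$ mixed diagrams. For $J\subseteq[r]$, let
$$\Theta_J=\Theta,(\mathsf{Venn}(d_i))_{i\in J},\qquad\Gamma_J=\Theta_J,(d_i)_{i\notin J},\qquad\mathcal E_J=(\mathsf{Euler}(d_i))_{i\notin J}.$$
Write $J+i$ for $J\cup\{i\}$. Every world that forces $\Gamma_{J+i}$ forces $\Gamma_J$. Cuts with the axioms $d_i,\mathsf{Euler}(d_i)\Rightarrow\mathsf{Venn}(d_i)$ give the following rule in $O(N)$ steps:
$$\frac{\Gamma_J,\Pi\Rightarrow\Lambda,\mathcal E_J\qquad\quad\Gamma_{J+i},\Pi\Rightarrow\Lambda\ \ \text{for all } i\notin J}{\Gamma_J,\Pi\Rightarrow\Lambda}\tag{5}$$
In Steps 1 and 2 we treat larger sets $J$ first.

*Step 1.* Let $P_J$ be the set of labels of all worlds, in all models, that force $\Gamma_J$. We derive $\Gamma_J\Rightarrow P_J$.

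Let $M_l$ consist of the subsets of $V$ with at least $l$ elements, and put $P_J^l=\overline{M_l}\cup P_J$. We derive $\Gamma_J\Rightarrow P_J^l$ for $l=|V|+1,\dots,0$. The first of these follows from the axiom $\Rightarrow2^V$, and the last is our goal. For the step from $l+1$ to $l$, consider
$$\Theta_J,P_J^{l+1},M_l\Rightarrow P_J,\mathcal E_J.\tag{6}$$
Let $w$ force its antecedent and nothing in $\mathcal E_J$. Every label in $S(w)$ other than $\lambda(w)$ has at least $l+1$ elements, and so lies in $P_J$. For each such label, choose a world that has it and forces $\Gamma_J$. Lemma 6 shows that $\lambda(w)\in P_J$ as well, so $w$ forces $P_J$. Thus (6) is valid. It has rank at most $k$, and is therefore an axiom.

Since $P_{J+i}\subseteq P_J$, we obtain $\Gamma_{J+i}\Rightarrow P_J$ for all $i\notin J$ from the sequents already derived. Now (6), rule (5) and a cut with $\Gamma_J\Rightarrow P_J^{l+1}$ give $\Gamma_J,M_l\Rightarrow P_J$. Rule (4) yields $\Gamma_J\Rightarrow P_J^l$.

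*Step 2.* For a sequent $\sigma$, let $Q(\sigma)$ consist of the subsets of $V$ that are not the label of any world refuting $\sigma$. Put
$$Q_J=Q(\Gamma_J\Rightarrow\Delta),\qquad Q_{J,d}=Q(\Gamma_J,\mathsf{Euler}(d)\Rightarrow\mathsf{Venn}(d))\quad\text{for mixed }d\in\Delta.$$
Assume for now that we have derived
$$\Gamma_J,Q_{J,d}\Rightarrow d\qquad\text{for all $J$ and all mixed }d\in\Delta.\tag{7}$$
We derive $\Gamma_J,Q_J\Rightarrow\Delta$. Let $\Delta_J$ result from $\Delta$ by replacing each mixed $d$ with $Q_{J,d}$, and consider
$$\Theta_J,P_J,Q_J\Rightarrow\Delta_J,\mathcal E_J.\tag{8}$$
Suppose that $w$ refutes (8). Since $S(w)\subseteq P_J$, we can choose, for each label in $S(w)$, a world with that label that forces $\Gamma_J$. For each mixed $d\in\Delta$, some label in $S(w)$ lies outside $Q_{J,d}$. We also choose a world with that label that forces $\Gamma_J$ but not $d$.

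Apply Lemma 6 to all these worlds. The new root forces $\Gamma_J$ and no pure member of $\Delta$. By persistence, it forces no mixed member either. Hence $\lambda(w)\notin Q_J$, although $w$ forces $Q_J$. So (8) is valid, and it is an axiom.

Cuts with Step 1 and (7) turn (8) into $\Gamma_J,Q_J\Rightarrow\Delta,\mathcal E_J$. Since $Q_J\subseteq Q_{J+i}$, we also obtain $\Gamma_{J+i},Q_J\Rightarrow\Delta$ for all $i\notin J$. Rule (5) completes the step.

*Step 3.* If $\Delta$ has no mixed member, assumption (7) is empty. Otherwise, for each mixed $d\in\Delta$, we first carry out Steps 1 and 2 for $\Gamma,\mathsf{Euler}(d)\Rightarrow\mathsf{Venn}(d)$, with the same $V$ and $d_1,\dots,d_r$. This sequent has a pure succedent, so no assumption is needed. We obtain $\Gamma_J,\mathsf{Euler}(d),Q_{J,d}\Rightarrow\mathsf{Venn}(d)$ for all $J$, and the right rule for $d$ gives (7).

Finally, since $\Gamma\Rightarrow\Delta$ is valid, we have $Q_\emptyset=2^V$, and a cut removes this diagram.

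Steps 1 and 2 were carried out at most $N+1$ times. Each time they used $O(N^2)$ inferences for each of the $2^r$ sets $J$. Every inference has at most two premisses, every sequent has $O(N)$ members, and every member has at most three subdiagrams. The size is therefore $O(N^42^r)$. ∎

Theorems 2 and 4 together give the trade-off.

**Corollary 1 (Trade-off).** Let $1\le k\le n$ and $N\ge3n+3$. Among valid operator-free sequents of rank $n$ and length at most $N$, the largest minimal proof size in $\mathsf{EDim}_k$ lies between $\Omega(2^{n-k}/n^{5/2})$ and $O(N^4\,2^{n-k})$.

*Names.* To *name* a diagram $D$ is to choose a contour $c_D$ that occurs neither in $D$, nor in the end sequent, nor in an earlier naming, and to add the axioms $c_D\Rightarrow D$ and $D\Rightarrow c_D$. This is the diagrammatic form of the extension rule. It proves only valid end sequents, since in any model we can add $c_D$ to the labels of exactly those worlds that force $D$.

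**Theorem 5 (Proofs with Names).** Every valid sequent of length $N$ has a proof of size $O(N^3)$ in $\mathsf{EDim}_1$ with names.

*Proof.* Let $\Sigma$ consist of the subdiagrams of the sequent $\Gamma\Rightarrow\Delta$ and the negative literals of its contours. Name all members of $\Sigma$, and let $V$ consist of the old contours and the names. Then $|V|=O(N)$.

Call $D\in\Sigma$ *universal* if it is an implication, a pure Euler diagram or a negative literal. For an implication $D$ with parts $E,E'$, let $W_D$ consist of the sets $t\subseteq V$ with $c_E\in t$ and $c_{E'}\notin t$. For any other universal $D$, let $W_D$ consist of the sets $t\subseteq V$ that do not satisfy $D$. Call $t$ *coherent* if the following hold for all members of $\Sigma$.

1. $c_{D\land E}\in t$ exactly if both of $c_D,c_E$ are in $t$, and $c_{D\lor E}\in t$ exactly if at least one is.
2. If $D$ is universal and $c_D\in t$, then $t\notin W_D$.
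3. For a Venn diagram $v=(L,2^L,Z^*)$, we have $c_v\in t$ exactly if $t\in G_v$. Here $G_v$ consists of the sets that contain $z\cup\{c_{\bar a}\mid a\in L\setminus z\}$ for some $z\in Z^*$.

We first derive $\Rightarrow P$ for the set $P$ of coherent sets. The conditions split into $O(N)$ statements of the form "$t\in M$ implies $t\in G$", with $M$ closed under supersets. By rule (4) and axioms $P',P''\Rightarrow P'\cap P''$, it suffices to derive $M\Rightarrow G$ for each of them. For conditions 1 and 2 this takes a constant number of steps, using the naming axioms, axioms of rank 0, and the rules for the operator or mixed diagram concerned.

For condition 3, it suffices to derive $v\Rightarrow G_v$ and $G_v\Rightarrow v$. Let $R_a$ consist of the sets containing at least one of $a,c_{\bar a}$, and $R'_a$ of those containing at most one. For $a\in L$, the axiom $v\Rightarrow a,\bar a$ and the naming of $\bar a$ give $v\Rightarrow R_a$. Condition 2 for $\bar a$ gives $\Rightarrow R'_a$. Now cut with the rank 0 axioms
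$$v,(R_a)_{a\in L}\Rightarrow G_v\qquad\text{and}\qquad G_v,(R'_a)_{a\in L}\Rightarrow v.$$

We next shrink $P$, while keeping $\Rightarrow P$ derived. Let $D$ be universal, and let $M$ consist of the sets with no superset in $P\cap W_D$. Then $M$ is closed under supersets, and $P\cap M$ is disjoint from $W_D$. If $D$ is pure, $P,M\Rightarrow D$ is therefore an axiom. If $D$ is an implication with parts $E,E'$, then $P,M,c_E\Rightarrow c_{E'}$ is an axiom, and the naming axioms and the right rule give $P,M\Rightarrow D$. In both cases we obtain $M\Rightarrow\{t\mid c_D\in t\}$. By (4), a constant number of steps thus deletes from $P$ all $t\in M$ with $c_D\notin t$.

A *round* performs this deletion once for each universal $D$. Whether a given set can be deleted depends only on which of its proper supersets remain. By induction on $j$, a set with $|V|-j$ elements can only be deleted in the first $j+1$ rounds. So $P$ is stable after $|V|+1$ rounds.

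Order the final $P$ by inclusion and put $\lambda(t)=t$. For universal $D$ and $t\in P$, condition 2 and stability show that $c_D\in t$ exactly if $t$ has no superset in $P\cap W_D$. It follows that $t$ forces $D\in\Sigma$ exactly if $c_D\in t$. For pure Euler diagrams and negative literals this is the statement just made. For the other Venn diagrams it then follows from condition 3, and for the remaining diagrams by induction.

No $t\in P$ refutes $\Gamma\Rightarrow\Delta$. Hence
$$P,(c_D)_{D\in\Gamma}\Rightarrow(c_D)_{D\in\Delta}$$
is an axiom of rank 0. Cuts with $\Rightarrow P$ and the naming axioms finish the proof. Altogether we used $O(N^2)$ inferences, each with $O(N)$ members, and $O(N^2)$ distinct subdiagrams. ∎

## 7 Conclusion

We have bounded what further diagram rules can achieve in the intuitionistic sequent calculus for Euler-Venn diagrams. Suppose that one step may use any valid fact about up to $k\ge1$ mixed diagrams and operators, together with arbitrarily many pure diagrams. Then operator-free sequents with $n\ge k$ mixed diagrams have worst-case proof size $2^{n-k}$, up to polynomial factors. The exponential cost comes entirely from mixed diagrams in the antecedent, that is, from reading missing zones as a precondition for shading.

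Auxiliary contours alone do not help, since the lower bounds allow them. By Theorem 5, they do help once they can be defined as names of diagrams. This suggests that a calculus meant to keep the number of pictures small should let a contour stand for another picture.

Our upper bounds count diagrams only. The diagrams they use may have exponentially many zones, and the axioms may be expensive to check, so they do not give efficient decision procedures. Two questions remain open. We do not know whether Theorem 4 extends to sequents with operators, with $n$ taken to be the rank. Also, the sequents that attain the exponent $n-k$ come from counting, and we have not attained this exponent with explicit diagrams of few contours.
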